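\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,mathtools,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Performance boosting over a whole connected component of
strictly safe, exponentially forgetting closed loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies performance boosting under hard constraints for a known,
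twice continuously differentiable plant with measured state, bounded initial
conditions, and additive disturbances in a compact convex neighbourhood of the
origin. Call a closed loop regular if it meets the constraints with a uniform
margin, rests at the equilibrium when unperturbed, and forgets perturbations
exponentially. Given any regular base loop, we construct an internal model
control scheme with a free operator. The constraints hold for every choice of
this operator, and the loop inherits its $\ell_p$-stability and its incremental
stability. As the tuning and an exponentially forgetting operator with unbiased
nominal part vary, the scheme generates exactly the connected component of the
base loop among regular loops, in the uniform metric. No continuous free
parametrisation of regular loops that contains the base loop can reach more.
For linear plants with convex constraints, every regular loop is obtained. The
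tuning depends on the loop to be realised, and the size of the scheme is
exponential in a planning depth.
\end{abstract}

\section{INTRODUCTION}
A control policy is easiest to learn when every value of its parameters is
safe and stabilising, and little is lost by this restriction if the parameters
also describe all policies of interest. Without constraints, both goals can be
met. For stable or pre-stabilised plants, internal model control (IMC) with a
free stable operator yields all and only the $\ell_p$-stable closed
loops~\cite{nsls,boost}. Related Youla parametrisations cover all contracting
and Lipschitz closed loops of certain plants~\cite{youla,react};
see~\cite{tutorial} for a recent account.

For constrained plants, the closest result is due to Ravasio, Saccani, Farina
and Ferrari-Trecate~\cite{source}. They stabilise a recurrent neural network
(RNN) model by a linear gain $K$, computed from matrix inequalities, and add an
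IMC input that is projected onto a fixed box. Their Theorem~3 guarantees
$\ell_p$-stability and constraint satisfaction. Its converse part covers the
loops whose state stays in one invariant ellipsoid and whose input differs from
$Kx$ by an element of the box. Both sets come from the design procedure, and
they can be far smaller than the constraints allow.

Predictive safety filters~\cite{psf,didier} are less restrictive. Saccani,
Shen, Furieri and Ferrari-Trecate~\cite{saccani} couple such a filter with a
boosting operator. For noise-free plants, they prove $\ell_2$-stability and show
that scheduling the Lyapunov decrease enlarges the set of trajectories. They do
not prove completeness or incremental stability. The latter is easily lost: in
Section~\ref{sec:case}, projection onto the exact set of safe inputs makes a
stable linear plant exponentially sensitive to its initial state. We therefore
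ask how many safe closed loops a free parametrisation can cover while keeping
incremental stability.

\subsubsection*{Contributions}
We consider $C^2$ plants with an exact model and measured state, under
Assumptions~\ref{ass:plant}--\ref{ass:base}. The last of these asks for one
strictly safe, exponentially forgetting base loop.
(i) We replace the projection of~\cite{source} by a dynamic limiter that
enforces the constraints and preserves $\ell_p$ and incremental stability. It
needs no RNN structure, invariant ellipsoid or input box.
(ii) We prove that, over all its tunings, the scheme generates exactly the
connected component of the base loop among strictly safe, exponentially
forgetting loops. This is the most that a continuous free parametrisation of
such loops can cover.
(iii) We recover the whole class of~\cite[Theorem~3]{source} when the design
inequalities of that paper hold strictly. For that case we also give a light
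version of the scheme, for which we do not claim completeness.

Several ingredients are borrowed. Our stabilising layer is a system level
controller built from approximate responses, as in~\cite{matni,ho}. Stored
backup plans are standard in safety filtering~\cite{psf,bastani,kim}, scenario
trees in min-max predictive control~\cite{scokaert}, and slow motion along a
family of safe behaviours in reference governors~\cite{garone}. Requiring only
part of the parameter to be $\ell_p$-stable is close to~\cite{mad}. The new
step is a rule for abandoning and resuming a command that is Lipschitz and has
finite memory, together with the proof that it loses no loop of the component.

\subsubsection*{Preliminaries}
The symbol $|\cdot|$ denotes the maximum norm of a vector, the induced norm of
a matrix, and the largest norm among the entries of a tuple. We set
$\sat(t)=\min\{1,\max\{0,t\}\}$. Sequences are written
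$\mathbf a=(a(0),a(1),\dots)$, with $\ell_p$ norm $\|\mathbf a\|_p$,
$p\in[1,\infty]$. A causal operator is in $\mathcal L_p$ if it maps the
$\ell_p$ sequences of its domain into $\ell_p$. An operator $\mathcal A$ is
\emph{exponentially forgetting}, written $\mathcal A\in\F$, if there are
constants $C\ge1$ and $\rho\in(0,1)$ such that, throughout its domain,
\begin{equation}\label{eq:forget}
|\mathcal A(\mathbf a)(k)-\mathcal A(\mathbf a')(k)|
\le C\sum_{j=0}^k\rho^{k-j}|a(j)-a'(j)|.
\end{equation}
Such an operator is causal, and its incremental $\ell_p$ gain is at most
$C/(1-\rho)$ for every $p$. The class $\F$ contains delays and uniformly
Lipschitz static maps. It is closed under stacking and composition.

\section{PROBLEM STATEMENT}
\subsection{The plant model}
In coordinates centred at the desired equilibrium, the plant is
\begin{equation}\label{eq:plant}
x(k+1)=f(z(k))+w(k),\qquad z=(x,u)\in\R^{n+m},
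\end{equation}
with $x(0)\in\mathbb X_0$ and $w(k)\in\mathbb W$. We write $x=Pz$. The
constraint is $z(k)\in\mathbb Z$, for an arbitrary set
$\mathbb Z\subseteq\R^{n+m}$.

\begin{ass}\label{ass:plant}
The map $f$ is known and twice continuously differentiable, $f(0)=0$, and the
state is measured.
\end{ass}

\begin{ass}\label{ass:sets}
The set $\mathbb X_0$ is bounded and contains $0$. The set $\mathbb W$ is
compact and convex, and it contains $\{|w|\le\underline w\}$ for some
$\underline w>0$.
\end{ass}

These assumptions cover the RNN models, polytopic constraints and ellipsoidal
sets of~\cite{source}. Let $\bar e$ bound the norms of the elements of
$\mathbb X_0\cup\mathbb W$.

\subsection{The control problem}
Collect the exogenous signals in $\e=(x(0),w(0),w(1),\dots)$, and let
$\mathbb E$ be the set of all such sequences. A causal state feedback induces a
causal \emph{closed-loop map} $\Psi:\e\mapsto\mathbf z$ on $\mathbb E$, with
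\begin{equation}\label{eq:imc}
e(k)=Pz(k)-f(z(k-1)),\qquad z(-1)=0.
\end{equation}
Conversely, every causal solution of \eqref{eq:imc} is a closed-loop map,
because the controller can recover $e(k)$ from \eqref{eq:imc}.

Let $\mar(z)=\min\{1,\dist(z,\R^{n+m}\setminus\mathbb Z)\}$. The \emph{margin}
of $\Psi$ is $\inf_{\e,k}\mar(\Psi(\e)(k))$. We call $\Psi$ \emph{regular} if
its margin is positive, $\Psi\in\F$, and $\Psi(\mathbf 0)=\mathbf 0$. A regular
map satisfies the constraints and has finite $\ell_p$ gain for every $p$. The
set $\mathcal S$ of regular closed-loop maps carries the uniform metric
\[
\|\Psi-\Psi'\|=\sup_{\e\in\mathbb E,\,k\ge0}|\Psi(\e)(k)-\Psi'(\e)(k)|.
\]

\begin{ass}\label{ass:base}
A base loop $\Psi^0\in\mathcal S$ is available.
\end{ass}

Such a loop exists whenever the problem has any regular solution on
$\mathbb X_0$. We do not address its synthesis; Section~\ref{sec:main} recalls
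how~\cite{source} provides one. We denote by $\mathcal S_0$ the connected
component of $\mathcal S$ that contains $\Psi^0$. Our goal is to describe
$\mathcal S_0$ by a free operator, so that a loss can be minimised without
constraints.

\subsection{Proposed control scheme}
The scheme has two layers. The boosting layer reconstructs $\e$, evaluates a
free operator $\M(\e)$, and limits the result to obtain a reference $\bxi$. The
reference consists of an approximate plant trajectory and of gains that
stabilise it. The stabilising layer uses these gains to keep the plant near
that trajectory. Since $\e$ does not depend on the input, the boosting layer
lies in no feedback loop.

\section{STABILISING CONTROLLER DESIGN}
Fix an integer $B\ge1$. A \emph{reference} is a sequence of tuples
\[
\xi(k)=(\hat z(k),\Phi_0(k),\dots,\Phi_{B-1}(k)),
\]
with $\hat z(k)\in\R^{n+m}$, $\Phi_i(k)\in\R^{(n+m)\times n}$ and
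$P\Phi_0(k)=I_n$. The matrix $\Phi_i(k)$ is the intended response at time $k$
to an error that entered at time $k-i$. Suppose that $P\hat z(0)=x(0)$. The
controller sets $d(k)=0$ for $k\le0$ and computes
\begin{subequations}\label{eq:law}
\begin{align}
d(k)&=x(k)-P\hat z(k)-\sum_{i=1}^{B-1}P\Phi_i(k)d(k-i),\\
z(k)&=\hat z(k)+\sum_{i=0}^{B-1}\Phi_i(k)d(k-i).\label{eq:lawb}
\end{align}
\end{subequations}
The state part of \eqref{eq:lawb} holds by the definition of $d(k)$, and its
input part defines $u(k)$.

For $k\ge1$, put $b_k=\min\{B,k-1\}$ and $\Phi_B=0$. The reference violates
the dynamics and their linearisation by
\begin{align*}
\Delta(k)&=f(\hat z(k-1))+e(k)-P\hat z(k),\\
\Gamma_i(k)&=f'(\hat z(k-1))\Phi_{i-1}(k-1)-P\Phi_i(k).
\end{align*}
Choose positive numbers $Q,\kappa,\theta$ such that
\begin{equation}\label{eq:theta}
2BQ\theta\le\kappa\le1,\qquad 8FB^2Q^2\theta\le1,
\end{equation}
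where $F$ is a Lipschitz constant of $f'$ on $\{|z|\le Q+1\}$. The
\emph{score} of the reference is
\begin{multline}\label{eq:score}
\psi_k(\e,\bxi)=\min\Big\{Q-|\xi(k)|,\ \mar(\hat z(k))-2\kappa,\\
\theta-|\Delta(k)|,\ \tfrac14-\sum_{i=1}^{b_k}|\Gamma_i(k)|\Big\},
\end{multline}
with the last two terms omitted at $k=0$. It depends only on
$(e(k),\xi(k-1),\xi(k))$ and is Lipschitz on bounded sets, uniformly in $k$. A
pair $(\e,\bxi)$ is \emph{valid} if $\e\in\mathbb E$, $P\hat z(0)=e(0)$, and
$\psi_k(\e,\bxi)\ge0$ for all $k$.

\begin{proposition}\label{prop:track}
Let Assumptions~\ref{ass:plant}--\ref{ass:sets} and \eqref{eq:theta} hold. On
the set of valid pairs, the loop \eqref{eq:plant}, \eqref{eq:law} has the
following properties.\\
(a) $\mar(z(k))\ge\kappa$ for all $k$.\\
(b) The map $(\e,\bxi)\mapsto\mathbf z$ belongs to $\F$.\\
(c) $\|\mathbf z\|_p\le\gamma_0(\|\e\|_p+\|\hat{\mathbf z}\|_p)$ for a constant
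$\gamma_0$ and all $p$.\\
(d) If $\Delta(k)=0$ for all $k\ge1$, then $\mathbf z=\hat{\mathbf z}$.
\hfill$\square$
\end{proposition}

All proofs are collected in the Appendix.

A regular map $\Psi$ supplies its own stabilising gains through finite
differences. Fix $\vartheta\in(0,1]$. Let $\iota_0=0$, and let
$\iota_1,\dots,\iota_n$ be the coordinate vectors. For $j\ge1$, obtain
$\e^{j,l}\in\mathbb E$ from $\e$ by replacing $e(j)$ with
$(1-\vartheta)e(j)+\vartheta\underline w\iota_l$. Define the reference
$\Xi[\Psi](\e)$ by setting $\hat{\mathbf z}=\Psi(\e)$ and, for $i<k$, taking
\begin{equation}\label{eq:diff}
\frac{\Psi(\e^{k-i,l})(k)-\Psi(\e^{k-i,0})(k)}{\vartheta\underline w}
\end{equation}
as column $l$ of $\Phi_i(k)$. For $i\ge k$, set $\Phi_i(k)=0$, except that
$\Phi_0(0)=P^\top$. By \eqref{eq:imc}, $P\Phi_0(k)=I_n$ and $\Delta(k)=0$.
Formula \eqref{eq:diff} also shows that $\Xi[\Psi]\in\F$, and that
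$\Psi\mapsto\Xi[\Psi]$ is Lipschitz in the uniform metric.

\begin{lemma}\label{lem:ref}
Let Assumptions~\ref{ass:plant}--\ref{ass:sets} hold. Consider a family of
regular maps with common constants in \eqref{eq:forget} and margins at least
$3\kappa>0$. There are $B,Q,\theta$ satisfying \eqref{eq:theta},
$\vartheta\in(0,1]$ and $\bar\psi>0$ such that
$\psi_k(\e,\Xi[\Psi](\e))\ge\bar\psi$ for all $k$, all $\e\in\mathbb E$, and all
$\Psi$ in the family.\hfill$\square$
\end{lemma}

\section{PERFORMANCE-BOOSTING DESIGN}
By Lemma~\ref{lem:ref}, we can choose the constants above and $\varepsilon>0$
so that the base reference $\Xi^0=\Xi[\Psi^0]$ satisfies
\begin{equation}\label{eq:base}
\psi_k(\e,\Xi^0(\e))\ge\varepsilon\qquad\text{for all }\e\in\mathbb E,\ k\ge0.
\end{equation}
The boosting layer sets
\begin{equation}\label{eq:offset}
\bxi=\Xi^0(\e)+\mathbf v.
\end{equation}
The offset $v(k)$ lies in the vector space $\mathbb V$ of tuples
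$(\hat z,\Phi_0,\dots,\Phi_{B-1})$ with $P\Phi_0=0$. Its norm will not exceed a
design parameter $R>0$, which may be arbitrarily large.

\subsection{The limited internal model control}
\emph{Plans.} For $\delta>0$, choose nodes
$\omega_1=0,\omega_2,\dots,\omega_D\in\mathbb W$ and Lipschitz weights
$\varphi_i:\mathbb W\to[0,1]$ that sum to one, with $\varphi_1(0)=1$ and
$\varphi_i(w)=0$ for $|w-\omega_i|>\delta$.\footnote{Take a finite
$\delta/2$-net containing $0$. Normalise the functions $(\delta-|w|)_+$ for
$i=1$ and $\min\{|w|,(\delta-|w-\omega_i|)_+\}$ for $i>1$.}
Fix a depth $J\ge1$. A \emph{plan} $\pi$ assigns an offset
$\pi_\alpha\in\mathbb V$ to each word $\alpha$ over $\{1,\dots,D\}$ of length
$|\alpha|<J$. The root $\pi_\emptyset$ is the current offset. A disturbance $w$
updates the plan to $S_w\pi$, where
\[
(S_w\pi)_\alpha=\sum_{i=1}^D\varphi_i(w)\pi_{i\alpha},
\]
and entries with words of length at least $J$ are read as zero. The map $S_w$
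is linear and has norm at most one. It is $\Lambda$-Lipschitz in $w$ for some
$\Lambda$, and any product of $J$ such maps vanishes.

\emph{Certificates.} Given past offsets $\mathbf v$, executing $\pi$ from time
$k$ under $\e'$ produces $v'(l)=v(l)$ for $l<k$ and
\[
v'(k+j)=(S_{e'(k+j)}\cdots S_{e'(k+1)}\pi)_\emptyset,\qquad j\ge0.
\]
The worst score of the plan is
\begin{equation}\label{eq:H}
H_k(\e,\mathbf v,\pi)=\inf_{\e'}\ \min_{k\le l\le k+J}
\psi_l(\e',\Xi^0(\e')+\mathbf v'),
\end{equation}
where $\e'\in\mathbb E$ agrees with $\e$ up to time $k$. To obtain a finite
formula $h_k$, restrict $e'(k+1),\dots,e'(k+J)$ in \eqref{eq:H} to a finite
net $\mathbb W_h\subset\mathbb W$ and subtract $\varepsilon$. Thus
$h_k\ge H_k-\varepsilon$. Let $L$ be a common Lipschitz constant of the
$\psi_k$ with respect to $(\xi(k-1),\xi(k))$ on the ball of radius $Q+R$. It
does not depend on $J$ or $\delta$.

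\begin{lemma}\label{lem:cert}
Let Assumptions~\ref{ass:plant}--\ref{ass:base} and \eqref{eq:base} hold. If
$\mathbb W_h$ is fine enough, the following hold for offsets and plans of norm
at most $R$.\\
(H1) $H_0(\e,\mathbf v,0)\ge\varepsilon$. If
$H_k(\e,\mathbf v,\pi)\ge\varepsilon$ and $v(k)=\pi_\emptyset$, then
$H_{k+1}(\e,\mathbf v,S_{e(k+1)}\pi)\ge\varepsilon$.\\
(H2) With an empty maximum read as zero,
\begin{multline*}
|H_k(\e,\mathbf v,\pi)-H_k(\e,\tilde{\mathbf v},\tilde\pi)|\\
\le L|\pi-\tilde\pi|+L\max_{1\le i\le k}\frac{|v(k-i)-\tilde v(k-i)|}{i}.
\end{multline*}
(H3) $h_k\le H_k$, and the operator
$(\e,\mathbf v,\boldsymbol\pi)\mapsto(h_k(\e,\mathbf v,\pi(k)))_{k\ge0}$
belongs to $\F$.\hfill$\square$
\end{lemma}

\emph{Commands.} Choose an integer
\begin{equation}\label{eq:N}
N\ge\max\{2J,\ 8LR/\varepsilon\},
\end{equation}
and let $\mathbb G=\{0,1/N,\dots,1\}$. The command $\mathbf a=\M(\e)$ consists
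of $N$ plans $a_1(k),\dots,a_N(k)$ at each time. At $k=0$, the entries
$P\hat z$ of their roots are overwritten by zero, since the initial state
cannot be changed. With $\clip(\pi)=\pi/\max\{1,|\pi|/R\}$, set
\begin{equation}\label{eq:path}
c_k(i/N)=\frac1N\sum_{l=1}^i\clip(a_l(k)),\qquad i=0,\dots,N,
\end{equation}
and interpolate linearly. Then $s\mapsto c_k(s)$ is an $R$-Lipschitz path of
plans on $[0,1]$, with $c_k(0)=0$. Level $s=0$ is the base loop, and level
$s=1$ is the requested behaviour.

\emph{The limiter.} Let $v^s(k)=c_k(s)_\emptyset$ be the offsets that a
constant level $s$ would produce. The limiter tests these virtual signals:
\begin{align*}
\eta(0)&=\min_{s\in\mathbb G}h_0(\e,\mathbf v^s,c_0(s)),\\
\eta(k)&=\min_{s,t\in\mathbb G}
h_k\big(\e,\mathbf v^s,\,tc_k(s)+(1-t)S_{e(k)}c_{k-1}(s)\big).
\end{align*}
It forms the alarm $r(k)=\sat(3-\eta(k)/\varepsilon)$ and two gains,
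\begin{subequations}\label{eq:gains}
\begin{align}
\lambda(k)&=1-\max_{0\le j\le k}\tau(k-j)\sat(2r(j)),\label{eq:lambda}\\
\mu(k)&=\min_{\substack{0\le j\le k\\ k-j<2N}}
\sat\big(4N(1-r(j))-(k-j)\big),\label{eq:mu}
\end{align}
\end{subequations}
where $\tau(i)=\sat(\min\{i,4N-i\}/N)$. The applied offset is
$v(k)=\pi(k)_\emptyset$, where $\pi(0)=c_0(\mu(0))$ and
\begin{equation}\label{eq:plan}
\pi(k)=\mu(k)c_k(\lambda(k))+(1-\mu(k))S_{e(k)}\pi(k-1).
\end{equation}

The slow gain $\lambda$ lowers the level gradually, so that the applied offsets
stay close to tested ones. The fast gain $\mu$ hands control to the stored
plan. It can act only after an alarm above $1/2$, which has already scheduled
a long stay at level zero. That stay erases the effect of the handover before
the level rises again.

\begin{proposition}\label{prop:lim}
Let $H_k,h_k$ be any causal functions satisfying (H1)--(H3), and let
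\eqref{eq:N} hold. For all $\e\in\mathbb E$ and all commands $\mathbf a$:\\
(a) $H_k(\e,\mathbf v,\pi(k))\ge\varepsilon$ for all $k$;\\
(b) the map $(\e,\mathbf a)\mapsto\mathbf v$ belongs to $\F$;\\
(c) if $\eta(k)\ge3\varepsilon$ for all $k$, then $\mathbf v=\mathbf v^1$.
\hfill$\square$
\end{proposition}

\subsection{Main results}\label{sec:main}
A \emph{tuning} is a choice of all the design parameters above. It is
\emph{admissible} if \eqref{eq:theta}, \eqref{eq:base} and \eqref{eq:N} hold and
$\mathbb W_h$ is as in Lemma~\ref{lem:cert}. Admissible tunings exist for all
$R$, $J$ and $\delta$, and admissibility does not involve $\M$.

The \emph{nominal part} $\M^{\mathrm n}$ of $\M$ collects the $\hat z$ entries
of the commanded plans at the words $\emptyset,1,11,\dots$, which correspond to
zero future disturbances. The remaining entries describe gains and
contingencies, and they need not decay.

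\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:base} hold. Consider the plant
\eqref{eq:plant} under the controller \eqref{eq:law}, \eqref{eq:offset},
\eqref{eq:path}--\eqref{eq:plan}.\smallskip\\
\textbf{(i)} For each admissible tuning there is $\gamma>0$ such that, for
every causal $\M$, every $\e\in\mathbb E$ and every $p\in[1,\infty]$, the
constraints hold with margin at least $\kappa$ and
\[
\|\mathbf z\|_p\le\gamma\big(\|\e\|_p+\|\M^{\mathrm n}(\e)\|_p\big).
\]
In particular, the closed-loop map is in $\mathcal L_p$ if $\M^{\mathrm n}$
is.\smallskip\\
\textbf{(ii)} For each admissible tuning, the map
$(\e,\mathbf a)\mapsto\mathbf z$ is in $\F$. Hence the closed-loop map has
finite incremental $\ell_p$ gain if $\M$ has, and it is in $\F$ if $\M$
is.\smallskip\\
\textbf{(iii)} A closed-loop map belongs to $\mathcal S_0$ if and only if it is
produced by some admissible tuning and some $\M\in\F$ with
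$\M^{\mathrm n}(\mathbf 0)=\mathbf 0$.\hfill$\square$
\end{theorem}

The realisation in (iii) is exact, for all disturbances and over the infinite
horizon. The set $\mathcal S_0$ is defined by the problem data and the base
loop alone.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:base} hold.\\
(a) Suppose that a family of regular maps contains $\Psi^0$ and depends
continuously, in the uniform metric, on a parameter in a connected space. Then
each of its members is realised as in Theorem~\ref{thm:main}(iii).\\
(b) If $f$ is linear and $\mathbb Z$ is convex, then
$\mathcal S_0=\mathcal S$.\\
(c) Let another scheme accept commands $u_{\mathrm b}(k)$ in a compact box
$\mathbb U_{\mathrm b}$ with $0$ in its interior, and produce plant trajectories
$\mathbf z=\mathcal T(\e,\mathbf u_{\mathrm b})$. Suppose that
$\mathcal T\in\F$, that its margin is uniformly positive, and that
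$\mathcal T(\e,\mathbf 0)=\Psi^0(\e)$. If $u_{\mathrm b}$ is appended to the
plant as a simulated state, then one tuning and one operator reproduce
$\mathcal T$ exactly. They therefore yield every loop
$\e\mapsto\mathcal T(\e,\M_{\mathrm b}(\e))$ with $\M_{\mathrm b}$ causal and
$\mathbb U_{\mathrm b}$-valued, continuous or not.\hfill$\square$
\end{corollary}

To compare with~\cite{source}, suppose that conditions (7) of its Corollary~1
hold strictly. That design then gives a gain $K$, an ellipsoid $\mathcal E$ that
is the unit ball of a norm $|\cdot|_{\mathcal E}$, a symmetric box
$\mathbb U_{\mathrm b}$, a polyhedron $\mathbb Z'$, and a Lipschitz map $g$ with
two properties.\smallskip\\
(D1) If $(x,v)\in\mathbb Z'$, then $(x,Kx+v)\in\mathbb Z$ and
$g(x,v)=f(x,Kx+v)$. Also, $g(\cdot,v)$ contracts $|\cdot|_{\mathcal E}$ by a
factor $\varrho<1$ independent of $v$.\\
(D2) $\mathcal E\times\mathbb U_{\mathrm b}\subset\operatorname{int}\mathbb Z'$
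and $g(\mathcal E\times\mathbb U_{\mathrm b})+\mathbb W\subset
\operatorname{int}\mathcal E$.\smallskip\\
Here $\mathbb Z'$ is cut out by the constraints and by the intervals on
which~\cite{source} bounds the slopes of its nonlinearities $q_i$. The map $g$
is the pre-stabilised model with each $q_i$ held constant outside its interval.
Condition (7a) there gives the contraction, and the remaining conditions then
give (D2).

With $\mathbb X_0=\mathcal E$, these properties show that $u=Kx$ satisfies
Assumption~\ref{ass:base}, and that $u=Kx+u_{\mathrm b}$ satisfies the
hypotheses of Corollary~\ref{cor:main}(c). Hence all the loops
of~\cite[Theorem~3]{source} are recovered.

\begin{remark}
Theorem~\ref{thm:main}(iii) does not say that a single tuning covers
$\mathcal S_0$, and it excludes loops with zero margin. A plan has
$1+D+\dots+D^{J-1}$ nodes, and $h_k$ examines $(\#\mathbb W_h)^J$ scenarios.
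The full scheme is thus given by finite formulas, but it can be very large.
\hfill$\square$
\end{remark}

\subsection{Learning the performance map}
Once a tuning is fixed, $\M$ can be drawn from any free family in $\F$ with
$\M^{\mathrm n}(\mathbf 0)=\mathbf 0$. One option is a contracting recurrent
equilibrium network~\cite{ren} with zero biases and initial state, plus a
trainable constant on the non-nominal outputs. Every iterate of the training
then gives a regular loop. By Theorem~\ref{thm:main}(ii), the sensitivity of
the trajectory to the command is bounded independently of the training horizon.

Under (D1)--(D2), the limiter can also be used without trees and without
\eqref{eq:law}. Define the Lipschitz function
\begin{multline*}
\chi(x,v)=\min\big\{\dist((x,v),\R^{n+m}\setminus\mathbb Z'),\\
1-\max_{w\in\mathbb W}|g(x,v)+w|_{\mathcal E}\big\}.
\end{multline*}
By (D2), there is $\varepsilon>0$ with $\chi\ge3\varepsilon$ on
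$\mathcal E\times\mathbb U_{\mathrm b}$. Take $\mathbb V=\R^m$, $J=1$, and
$R\ge\max_{v\in\mathbb U_{\mathrm b}}|v|$. Let all $N$ commanded plans equal one
vector $a(k)\in\R^m$, with no overwriting at $k=0$. Set
$H_k=h_k=\chi(x_{\e,\mathbf v}(k),\pi)$, where $x_{\e,\mathbf v}$ is the state
of the model $g$ driven by $(\e,\mathbf v)$. The control law is
\begin{equation}\label{eq:light}
u(k)=Kx(k)+\lambda(k)\mu(k)\clip(a(k)).
\end{equation}
It runs $N+1$ copies $x^s$ of the model, driven by $s\clip(a(k))$ for
$s\in\mathbb G$.

\begin{proposition}\label{prop:light}
Let Assumptions~\ref{ass:plant}--\ref{ass:sets} and (D1)--(D2) hold, with
$\mathbb X_0=\mathcal E$. For all large $N$, the law \eqref{eq:light} satisfies
the constraints for every command. The map $(\e,\mathbf a)\mapsto\mathbf z$ is
in $\F$ and vanishes at zero. A command bounded by $R$ is applied unchanged if
$\chi(x^s(k),ts\,a(k))\ge3\varepsilon$ for all $k$ and $s,t\in\mathbb G$. This
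includes every command with values in $\mathbb U_{\mathrm b}$.\hfill$\square$
\end{proposition}

\section{CASE STUDY}\label{sec:case}
Three analytical examples illustrate the scope of Theorem~\ref{thm:main}.

\emph{Gain over the ellipsoid.} Let $x(k+1)=u(k)+w(k)$, with $|w|\le1/2$ and
constraints $x,u\in[-1,Y]$, where $Y\ge2$. An ellipsoid centred at the
equilibrium is symmetric, so every design of~\cite{source} confines the state
to $[-1,1]$. In contrast, $u=0$ is a regular base loop on
$\mathbb X_0=[-1/2,Y-1]$. By Corollary~\ref{cor:main}(b), our scheme realises
the regular loop $u(k)=(Y-1)\sat(2e(k))$. Under $w\equiv1/2$, this loop takes
the state from $0$ to $Y-1/2$. The gap is unbounded as $Y$ grows.

\emph{Failure of the exact projection.} Let
\[
x_1^+=u+w_1,\qquad x_2^+=2x_1+u+w_2,
\]
with $|w|\le0.1$ and constraints $|u|\le1$, $|x_1|\le0.5$, $|x_2|\le1.1$. The
robustly safe inputs are exactly those with $|u|\le0.4$ and $|u+2x_1|\le1$, a
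set that contains $0$ at every allowed state. Project the command $4e_2(k)$
onto this set, and take $e_2\equiv0.1$ and $w_1\equiv0$. While
$|x_1-1/3|\le1/30$, the projection returns $u=1-2x_1$, so
\[
x_1(k)-1/3=(-2)^k\,(x_1(0)-1/3).
\]
The incremental $\ell_p$ gain is therefore infinite for every $p$. On
$\mathbb X_0=\{|x|\le0.4\}$, with base $u=0$, our scheme keeps this gain finite
for all $\M\in\F$ and still realises every regular loop.

\emph{Need for the component.} Consider the RNN
\[
x_1^+=w_1,\quad x_2^+=\tanh u+\tanh(x_1-u)-\tanh x_1+w_2,
\]
with $|w|\le0.1$, $\mathbb X_0=[-2,2]\times[-0.1,0.1]$, and constraints
$|u|\le3$, $|x_2|\le1/2$. Both $u=0$ and $u=x_1$ give $\mathbf x=\e$, so both
loops are regular. The input $u(0)$ at $x(0)=(2,0)$ is a continuous function on
$\mathcal S$, and it equals $0$ and $2$ on these loops. It never equals $1$,
because $2\tanh1-\tanh2>0.55$. Thus $\mathcal S$ is disconnected, and no
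continuous free parametrisation covers it. Other topological obstructions for
safe continuous policies are studied in~\cite{bifurcation}.

\section*{CONCLUSIONS}
For a known $C^2$ plant with measured state, one regular base loop suffices to
boost performance under hard constraints without losing incremental stability.
Over all tunings, the scheme reaches exactly the connected component of that
loop among regular loops. It remains open when a single tuning suffices, and
for which nonlinear plants the scenario trees can be replaced by certificates
of polynomial size.

\section{Appendix: Proof of the main results}

\noindent\textbf{Proof of Proposition~\ref{prop:track}.}
Let $(\e,\bxi)$ be valid and $k\ge1$. Substituting \eqref{eq:law} into
\eqref{eq:plant} gives $d(k)=G_k(d(k-1),\dots,d(k-b_k))$, where
\begin{multline*}
G_k(d_1,\dots,d_{b_k})=f\Big(\hat z(k-1)+\sum_{i=1}^{b_k}\Phi_{i-1}(k-1)d_i\Big)\\
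+e(k)-P\hat z(k)-\sum_{i=1}^{b_k}P\Phi_i(k)d_i .
\end{multline*}
At the origin, $G_k=\Delta(k)$ and $\partial G_k/\partial d_i=\Gamma_i(k)$. If
all $|d_i|\le2\theta$, the argument of $f$ is within $2BQ\theta\le1$ of
$\hat z(k-1)$. On this convex set, \eqref{eq:theta} and validity give
\[
\sum_{i=1}^{b_k}\Big|\frac{\partial G_k}{\partial d_i}\Big|
\le\frac14+BQ\cdot F\cdot2BQ\theta\le\frac12 .
\]
By induction, $|d(k)|\le2\theta$ and
\begin{equation}\label{eq:d1}
|d(k)|\le\tfrac12\max_{1\le i\le B}|d(k-i)|+|\Delta(k)|.
\end{equation}
Hence $|z(k)-\hat z(k)|\le2BQ\theta\le\kappa$. Since $\mar$ is $1$-Lipschitz,
(a) follows. Claim (d) follows from \eqref{eq:d1}.

The function $G_k$ is also uniformly Lipschitz in $(e(k),\xi(k-1),\xi(k))$ for
$|\xi|\le Q$ and $|d_i|\le2\theta$. Use a tilde for differences between two
valid pairs. For some constant $C_1$,
\begin{multline}\label{eq:d2}
|\tilde d(k)|\le\tfrac12\max_{1\le i\le B}|\tilde d(k-i)|\\
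+C_1\big(|\tilde e(k)|+|\tilde\xi(k-1)|+|\tilde\xi(k)|\big).
\end{multline}
Suppose that a nonnegative sequence $o$ vanishes for $k\le0$ and satisfies
$o(k)\le\frac12\max_{1\le i\le B}o(k-i)+\beta(k)$ with $\beta\ge0$. Induction
gives $o(k)\le\sum_{j=1}^k2^{-(k-j)/B}\beta(j)$, because $2^{i/B}\le2$ for
$i\le B$. Applying this to \eqref{eq:d2} and using \eqref{eq:lawb}, whose
factors are bounded, proves (b). Applying it to \eqref{eq:d1} proves (c), since
\[
|\Delta(k)|\le F_1|\hat z(k-1)|+|e(k)|+|\hat z(k)|,
\]
where $F_1=\max_{|z|\le Q}|f'(z)|$.\hfill$\square$\smallskip

\noindent\textbf{Proof of Lemma~\ref{lem:ref}.}
Let $(C,\rho)$ be the common constants. Since $\Psi(\mathbf 0)=\mathbf 0$, all
values of $\Psi$ have norm at most $C\bar e/(1-\rho)$. Each column
\eqref{eq:diff} has norm at most $C\rho^i$, so $|\Phi_i(k)|\le nC\rho^i$. Take
\[
Q=1+\max\{nC,\ C\bar e/(1-\rho)\}.
\]
This fixes $F$ and $F_1$. The first three terms of \eqref{eq:score} are then at
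least $1$, $\kappa$ and $\theta$.

Let $1\le i\le\min\{B-1,k-1\}$, and put $z^l=\Psi(\e^{k-i,l})(k-1)$. Then
\[
|z^l-\hat z(k-1)|\le2C\bar e\vartheta,\qquad
|z^l-z^0|\le C\vartheta\underline w .
\]
The sequences $\e^{k-i,l}$ agree at time $k$. By \eqref{eq:imc}, column $l$ of
$\Gamma_i(k)$ is therefore
\[
\frac{f'(\hat z(k-1))(z^l-z^0)-f(z^l)+f(z^0)}{\vartheta\underline w}.
\]
Integrating $f'$ from $z^0$ to $z^l$ bounds its norm by
$2FC^2\bar e\vartheta$. If $b_k=B$, the remaining term satisfies
$|\Gamma_B(k)|\le F_1nC\rho^{B-1}$.

Choose $B$ with $F_1nC\rho^{B-1}\le1/16$, then $\vartheta$ with
$2BnFC^2\bar e\vartheta\le1/16$, and finally $\theta$ satisfying
\eqref{eq:theta}. The claim holds with $\bar\psi=\min\{\kappa,\theta,1/8\}$.
\hfill$\square$\smallskip

\noindent\textbf{Proof of Lemma~\ref{lem:cert}.}
The first claim of (H1) is \eqref{eq:base}. For the second, each score with
$l\le k+J$ that enters $H_{k+1}$ also enters $H_k$. The score with $l=k+J+1$
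involves the offsets $v'(k+J)=v'(k+J+1)=0$, so it is at least $\varepsilon$ by
\eqref{eq:base}.

Only $v(k-1)$ and $\pi$ affect the offsets used in \eqref{eq:H}, and each $S_w$
has norm at most one. Also, $|\Xi^0(\e')(l)|\le Q$ by \eqref{eq:base}. This
gives (H2), and the same bound holds for $h_k$.

Since $\Xi^0\in\F$ and $S_w$ is Lipschitz in $w$, the scores in \eqref{eq:H}
are Lipschitz in $e'(k+1),\dots,e'(k+J)$, uniformly in $k$ and in the other
arguments. A fine enough net therefore raises the infimum by at most
$\varepsilon$, and then $h_k\le H_k$. For fixed future disturbances, these
scores depend on $\e$ only through $e(k)$ and through the values of $\Xi^0$ at
times $k-1,\dots,k+J$. They thus satisfy a common bound of the form
\eqref{eq:forget}, and so does their minimum. This proves (H3).
\hfill$\square$\smallskip

\noindent\textbf{Proof of Proposition~\ref{prop:lim}.}
All plans in \eqref{eq:path} and \eqref{eq:plan} have norm at most $R$. The
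function $\tau$ is $1/N$-Lipschitz, vanishes outside $(0,4N)$, and equals one on
$[N,3N]$. Hence
\begin{equation}\label{eq:slow}
\lambda(0)=1,\qquad|\lambda(k+1)-\lambda(k)|\le1/N .
\end{equation}

\emph{(a)} We first show that $\mu(k)>0$ implies
\begin{equation}\label{eq:clean}
\pi(i)=c_i(\lambda(i))\quad\text{for }\max\{0,k-N/2\}\le i<k .
\end{equation}
This is clear if $\mu=1$ on that range. Otherwise, $\mu(l)<1$ for some $l$ in
it. By \eqref{eq:mu}, there is $j\ge0$ with $j\le l<j+2N$ and
\[
4N(1-r(j))<l-j+1\le2N .
\]
It follows that $r(j)>1/2$, and that $\mu(i)=0$ for $l<i<j+2N$. As $k>l$ and
$\mu(k)>0$, we get $k\ge j+2N$. Also, $k\le l+N/2\le j+3N$. Thus
$[k-N,k]\subseteq[j+N,j+3N]$, and \eqref{eq:lambda} gives $\lambda=0$ on
$[k-N,k]$. On this interval, \eqref{eq:plan} reads
$\pi(i)=(1-\mu(i))S_{e(i)}\pi(i-1)$. A product of $J$ shifts vanishes, so
$\pi(i)=0=c_i(\lambda(i))$ for $k-N+J-1\le i\le k$. Since $N\ge2J$, this proves
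\eqref{eq:clean}.

We now prove (a) by induction on $k$. If $\mu(k)=0$, it follows from (H1). If
$\mu(k)>0$, the term $j=k$ in \eqref{eq:mu} gives $r(k)<1$, that is,
$\eta(k)>2\varepsilon$. For $k=0$, round $\mu(0)$ to $\mathbb G$. Then (H2),
(H3) and \eqref{eq:N} give
$H_0(\e,\mathbf v,\pi(0))\ge\eta(0)-LR/N\ge\varepsilon$.

For $k\ge1$, choose $s,t\in\mathbb G$ within $1/N$ of $\lambda(k)$ and
$\mu(k)$, respectively. Let $1\le i\le k$. If $i\le N/2$, then \eqref{eq:slow}
and \eqref{eq:clean} give
\[
|\pi(k-i)-c_{k-i}(s)|\le R(i+1)/N\le2Ri/N .
\]
If $i>N/2$, the same difference is at most $2R\le4Ri/N$. In both cases,
$|v(k-i)-v^s(k-i)|/i\le4R/N$.

Next, $|c_k(\lambda(k))-c_k(s)|\le R/N$, and the case $i=1$ gives
$|\pi(k-1)-c_{k-1}(s)|\le2R/N$. Replacing $\mu(k)$ by $t$ changes a convex
combination of two plans by at most $2R/N$. Therefore
\[
\big|\pi(k)-tc_k(s)-(1-t)S_{e(k)}c_{k-1}(s)\big|\le4R/N .
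\]
By (H2), (H3) and \eqref{eq:N},
\[
H_k(\e,\mathbf v,\pi(k))\ge\eta(k)-8LR/N\ge\varepsilon .
\]

\emph{(b)} The plan $c_k(s)$ is bounded and Lipschitz in $(a(k),s)$. By (H3),
the map $(\e,\mathbf a)\mapsto\boldsymbol\eta$ is in $\F$. The gains
\eqref{eq:gains} are uniformly Lipschitz functions of the last $4N$ values of
$\eta$, so they are also outputs of operators in $\F$. Unrolling
\eqref{eq:plan} gives
\begin{equation}\label{eq:unroll}
\pi(k)=\sum_{i=0}^{\min\{k,J-1\}}\beta_{k,i}\,
S_{e(k)}\cdots S_{e(k-i+1)}\,c_{k-i}(s_{k-i}).
\end{equation}
Here $s_0=\mu(0)$, $s_l=\lambda(l)$ for $l\ge1$, and
$\beta_{k,i}=\mu(k-i)\prod_{l=0}^{i-1}(1-\mu(k-l))\in[0,1]$, with the first
factor omitted if $i=k$. The number of terms and factors is bounded in terms of
$J$. Each factor is bounded and depends on $(\e,\mathbf a)$ through an operator
in $\F$. This proves (b).

\emph{(c)} In this case $r\equiv0$, so $\lambda\equiv\mu\equiv1$ and
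$\pi(k)=c_k(1)$.\hfill$\square$\smallskip

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\emph{(i)} Proposition~\ref{prop:lim}(a) and the term $l=k$ in \eqref{eq:H}
give $\psi_k(\e,\bxi)\ge\varepsilon$ for all $k$. The overwriting at $k=0$
ensures that $P\hat z(0)=e(0)$. Thus $(\e,\bxi)$ is valid, and
Proposition~\ref{prop:track}(a) gives the margin.

Let $|\pi|_{\mathrm n}$ be the norm of the nominal part of a plan. Since
$\varphi_1(0)=1$, we have $|S_0\pi|_{\mathrm n}\le|\pi|_{\mathrm n}$. Hence
\[
|S_w\pi|_{\mathrm n}\le|\pi|_{\mathrm n}+\Lambda R|w|\qquad\text{for }|\pi|\le R .
\]
Moreover, $|c_k(s)|_{\mathrm n}\le|\M^{\mathrm n}(\e)(k)|$. Inserting these
bounds into \eqref{eq:unroll} yields
\[
\|\hat{\mathbf z}-\Psi^0(\e)\|_p\le
J\|\M^{\mathrm n}(\e)\|_p+J^2\Lambda R\|\e\|_p .
\]
The gain bound follows from Proposition~\ref{prop:track}(c) and the finite gain
of $\Psi^0$.\smallskip

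\emph{(ii)} By Proposition~\ref{prop:lim}(b) and \eqref{eq:offset}, the map
$(\e,\mathbf a)\mapsto(\e,\bxi)$ is in $\F$. Its values are valid pairs, so we
can compose it with the map of Proposition~\ref{prop:track}(b).\smallskip

\emph{(iii), sufficiency.} Let $\M\in\F$ with
$\M^{\mathrm n}(\mathbf 0)=\mathbf 0$. Let $\bar\M$ be $\M$ followed by the
overwriting and the clipping. It produces the same loop as $\M$ and is bounded
by $R$. By (i) and (ii), the operators $s\bar\M$, $s\in[0,1]$, produce regular
maps that are Lipschitz in $s$ in the uniform metric. At $s=0$ all plans
vanish, so $\bxi=\Xi^0(\e)$, and the loop is $\Psi^0$ by
Proposition~\ref{prop:track}(d). The loop at $s=1$ therefore lies in
$\mathcal S_0$.\smallskip

\emph{(iii), necessity.} We proceed in four steps.

\emph{Step 1: a path with common constants.} Call two regular maps
\emph{linked} if a continuous path in $\mathcal S$ joins them and its members
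have common constants in \eqref{eq:forget}. This is an equivalence relation. We
show that its classes are open.

Given $\Psi\in\mathcal S$, apply Lemma~\ref{lem:ref} to $\{\Psi\}$. For
$\Psi'\in\mathcal S$ and $t\in[0,1]$, replace the $\hat z$ part of
$\Xi[\Psi](\e)$ by $(1-t)\Psi(\e)+t\Psi'(\e)$ and keep the gains. The score is
Lipschitz on bounded sets. Hence all these references are valid once
$\|\Psi'-\Psi\|$ is below a threshold that depends only on $\Psi$. As operators
on $\mathbb E$, they have common constants in \eqref{eq:forget} and are
Lipschitz in $t$. By Proposition~\ref{prop:track}(a)--(c), the law
\eqref{eq:law} turns them into a continuous path of regular maps with common
constants. At $t=0$ and $t=1$ we have $\Delta\equiv0$, so the endpoints are
$\Psi$ and $\Psi'$.

The classes are thus open, and hence also closed. Since $\mathcal S_0$ is
connected, each $\Psi\in\mathcal S_0$ is linked to $\Psi^0$. Fix such a $\Psi$,
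and a linking path $\Psi_s$ with $\Psi_0=\Psi^0$ and $\Psi_1=\Psi$.

\emph{Step 2: a Lipschitz path of offsets.} The margin is continuous in the
uniform metric, so it has a positive minimum along the path. Applied to the
path, Lemma~\ref{lem:ref} fixes $\kappa,B,Q,\theta,\vartheta$ and $\bar\psi$.
Put $\varepsilon=\bar\psi/10$, so that \eqref{eq:base} holds.

The map $s\mapsto\Xi[\Psi_s]-\Xi^0$ is uniformly continuous. Let $V_s$ be its
piecewise linear interpolant on a finite partition of $[0,1]$. If the partition
is fine enough, then
\begin{equation}\label{eq:five}
\psi_k(\e,\Xi^0(\e)+V_s(\e))\ge5\varepsilon\qquad\text{for all }\e,k,s .
\end{equation}
We have $V_0=0$, and we set $V_s=0$ for $s<0$. Choose $R>0$ so that
$s\mapsto V_s$ is $R$-Lipschitz in the uniform metric. This fixes $L$.

The $V_s$ are convex combinations of finitely many operators in $\F$, so they
have common constants $(C',\rho')$. The $\hat z$ part of $V_s(\mathbf 0)$
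vanishes, as does the $P\hat z$ part of $V_s(\e)(0)$. Choose $J$ and $\delta$
such that
\begin{equation}\label{eq:fine}
2L(\zeta+R/J)\le\varepsilon,\qquad\zeta=C'\delta/(1-\rho').
\end{equation}
Then choose $\mathbb W_h$ and $N$ to complete an admissible tuning.

\emph{Step 3: the command.} At each level, we command the plan that descends to
the base loop within $J$ steps:
\[
\hat c_k(s)_\alpha=V_{s-|\alpha|/J}\big(e(0),\dots,e(k),\omega_\alpha\big)(k+|\alpha|).
\]
Here $\omega_\alpha$ lists the nodes indexed by $\alpha$. By causality, later
entries of the argument are irrelevant. The right-hand side vanishes for
$|\alpha|\ge J$, in agreement with our convention for long words. Define $\M$
by
\[
a_l(k)=N\big(\hat c_k(l/N)-\hat c_k((l-1)/N)\big).
\]
Then $\M\in\F$, with constants $(2NC',\rho')$. Since $\omega_1=0$, we have
$\M^{\mathrm n}(\mathbf 0)=\mathbf 0$. The overwriting has no effect by Step~2,
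and the clipping has none because $|a_l(k)|\le R$. As $\hat c_k(0)=0$, we obtain
$c_k(s)=\hat c_k(s)$ and $\mathbf v^s=V_s(\e)$ for $s\in\mathbb G$.

\emph{Step 4: the alarm stays at zero.} Let $s\in\mathbb G$, and execute
$c_k(s)$ after the past offsets $\mathbf v^s$, under some $\e'$ that agrees
with $\e$ up to time $k$. The offset $v'(k+j)$ is a convex combination of
entries $c_k(s)_\alpha$ with $|\alpha|=j$ and
$|\omega_{\alpha_i}-e'(k+i)|\le\delta$ for all $i\le j$. Hence
\[
|v'(k+j)-V_{s-j/J}(\e')(k+j)|\le\zeta,\qquad j\ge0 .
\]
Also, $v'(k-1)=V_s(\e')(k-1)$ if $k\ge1$. The offsets that enter $\psi_{k+j}$
are therefore within $\zeta+R/J$ of those of $V_{s-j/J}(\e')$. By
\eqref{eq:five},
\[
H_k(\e,\mathbf v^s,c_k(s))\ge5\varepsilon-L(\zeta+R/J).
\]
For $k\ge1$, the entry $(S_{e(k)}c_{k-1}(s))_\alpha$ is a convex combination of
the values
\[
V_{s-(|\alpha|+1)/J}\big(e(0),\dots,e(k-1),\omega_i,\omega_\alpha\big)(k+|\alpha|)
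\]
with $|\omega_i-e(k)|\le\delta$. Consequently,
\[
|S_{e(k)}c_{k-1}(s)-c_k(s)|\le\zeta+R/J .
\]
By (H2) and \eqref{eq:fine}, every plan tested in $\eta(k)$ has
$H_k\ge4\varepsilon$. Since $h_k\ge H_k-\varepsilon$, we get
$\eta(k)\ge3\varepsilon$ for all $k$. Proposition~\ref{prop:lim}(c) now gives
$\mathbf v=V_1(\e)$, so $\bxi=\Xi[\Psi](\e)$. Finally,
$\mathbf z=\Psi(\e)$ by Proposition~\ref{prop:track}(d).
\hfill$\square$\smallskip

\noindent\textbf{Proof of Corollary~\ref{cor:main}.}
\emph{(a)} The family is a connected subset of $\mathcal S$ that contains
$\Psi^0$, so it lies in $\mathcal S_0$.

\emph{(b)} Convex combinations of two regular maps solve \eqref{eq:imc}, vanish
at zero and belong to $\F$. By convexity of $\mathbb Z$, their margin is at
least the smaller of the two margins. Thus $\mathcal S$ is convex.

\emph{(c)} Append an unconstrained state $x_{\mathrm b}$ with dynamics
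$x_{\mathrm b}(k+1)=w_{\mathrm b}(k)$, where $x_{\mathrm b}(0)$ and
$w_{\mathrm b}(k)$ range over $\mathbb U_{\mathrm b}$. The augmented plant
satisfies Assumptions~\ref{ass:plant}--\ref{ass:sets}. Its exogenous sequence
has the form $(\e,\mathbf u_{\mathrm b})$, and
$\mathbf x_{\mathrm b}=\mathbf u_{\mathrm b}$. The maps
\[
(\e,\mathbf u_{\mathrm b})\mapsto
\big(\mathcal T(\e,s\mathbf u_{\mathrm b}),\mathbf u_{\mathrm b}\big),
\qquad s\in[0,1],
\]
form a continuous path of regular closed-loop maps of this plant. With the map
at $s=0$ as base loop, Theorem~\ref{thm:main}(iii) realises the map at $s=1$
for all $(\e,\mathbf u_{\mathrm b})$. The controller can generate the appended
state itself, as $x_{\mathrm b}(k)=\M_{\mathrm b}(\e)(k)$.
\hfill$\square$\smallskip

\noindent\textbf{Proof of Proposition~\ref{prop:light}.}
If $\chi(x,v)\ge\varepsilon$, every successor $g(x,v)+w$ lies in $\mathcal E$,
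where $\chi(\cdot,0)\ge3\varepsilon$. Since $S_w=0$ for $J=1$ and
$\mathbb X_0=\mathcal E$, this gives (H1). By (D1), the map
$(\e,\mathbf v)\mapsto\mathbf x_{\e,\mathbf v}$ is in $\F$ with rate $\varrho$.
This gives (H3). It also gives (H2) for some $L$, because
$\sum_{i\ge1}i\varrho^{i-1}<\infty$.

Let $N$ satisfy \eqref{eq:N}. Since $c_k(s)=s\clip(a(k))$ and $\lambda(0)=1$,
the limiter returns the boosting input $v(k)$ in \eqref{eq:light}. By
Proposition~\ref{prop:lim}(a), $(x_{\e,\mathbf v}(k),v(k))\in\mathbb Z'$ for
all $k$. By (D1) and induction, the plant state equals $x_{\e,\mathbf v}$ and
the constraints hold. The map $(\e,\mathbf a)\mapsto\mathbf z$ vanishes at zero
because $g(0,0)=0$. Its membership in $\F$ and the condition for an unchanged
command follow from Proposition~\ref{prop:lim}(b) and (c). Finally, if all
$a(k)$ lie in $\mathbb U_{\mathrm b}$, then $ts\,a(k)\in\mathbb U_{\mathrm b}$
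and, by (D2), $x^s(k)\in\mathcal E$. The condition therefore holds.
\hfill$\square$

\end{document}
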